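# Worst-Case Adaptive Submodular Maximization With Budget Constraint: The Optimal Factor Is 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adaptive maximization of a pointwise monotone submodular utility in the worst case, subject to a budget. Cuong and Xu showed that the better of two greedy policies attains a fraction $\frac12(1-1/e)\approx0.316$ of the optimum. For modular costs, we prove that the best of $O(1/\varepsilon)$ greedy policies attains $1/2-\varepsilon$, and that a single one attains $1/2$ when the optimal value is known. The factor is optimal: exceeding it by a constant requires exponentially many policies or exponentially many evaluations of the utility. We also give one deterministic policy that needs no knowledge of the optimum and attains $\sqrt{1-1/e}\approx0.795$ of the optimum for half of the budget. For non-modular costs, we raise the factor from $0.316$ to $(3-\sqrt5)/2-\varepsilon\approx0.382-\varepsilon$.

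## 1 Introduction

Many tasks require us to pay for a decision before learning its outcome. A sensor must be installed before we know how much area it covers. In active learning, a label must be bought before we know which hypotheses it rules out. In such tasks we want a policy that reacts to earlier outcomes, stays within a budget, and collects a large utility whatever the outcomes are.

Cuong and Xu [1] studied this problem, *worst-case adaptive optimization with budget constraint*, for pointwise submodular utilities. Their main theorem says that one of two greedy policies is always within a factor $\frac12(1-1/e)$ of the optimum. Yuan and Tang [2] later obtained the same factor for a larger class of utilities, and we know of no better one. In contrast, the factor $1-1/e$ is achievable if the costs are uniform [3] or if the outcomes are known in advance [4].

For modular costs, we show that the right factor is $1/2$. Our policies follow the cost-average greedy rule until one more item is certain to bring the utility up to a target value. We prove that every target up to half of the optimum is reached, and that a constant number of targets suffices when the optimum is unknown. We then prove that no subexponential collection of policies, each evaluating the utility subexponentially many times, can guarantee a larger constant. Thus adaptivity and non-uniform costs together make the problem strictly harder than either does alone.

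Like the theorem in [1], our guarantee for an unknown optimum concerns the best of several policies. We show that this is unavoidable for efficient deterministic policies. To obtain a single policy, Cuong and Xu compared with the optimum for half of the budget and again proved the factor $0.316$. We improve this factor to $0.795$. Finally, we improve their main theorem for non-modular costs, although we do not have a matching bound in that setting.

## 2 Worst-case Adaptive Optimization with Budget Constraint

We use the framework of [1]. There is a set $\mathcal X$ of $n$ items and a finite set $\mathcal Y$ of states. A *realization* is a function $h:\mathcal X\to\mathcal Y$, and every $h\in\mathcal H\triangleq\mathcal Y^{\mathcal X}$ is possible. A *partial realization* $\mathcal D$ is a set of item–state pairs with at most one pair per item. Its set of items is $X_{\mathcal D}$.

A policy $\pi$ looks at the partial realization observed so far and either stops or selects a new item, whose state is then revealed. We write $x_h^\pi$ for the set it selects under $h$. The cost function $c:2^{\mathcal X}\to\mathbb R_{\ge0}$ is zero only on $\emptyset$, and we abbreviate $c(\{x\})$ to $c(x)$. The utility $f:2^{\mathcal X}\times\mathcal H\to\mathbb R_{\ge 0}$ satisfies $f(\emptyset,h)=0$. Define

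$$f_{\rm worst}(\pi)\triangleq\min_{h\in\mathcal H}f(x_h^\pi,h),\qquad \mathrm{OPT}(B)\triangleq\max\{f_{\rm worst}(\pi): c(x_h^\pi)\le B\text{ for all }h\}.$$

Our budget is $K>0$, and $\mathrm{OPT}\triangleq\mathrm{OPT}(K)$.

We measure efficiency in the value oracle model. An *oracle algorithm* knows $\mathcal X,\mathcal Y,c,K$ and selects items within the budget. At any time it may *query* $f(S,h')$ for any set $S$ and any hypothetical realization $h'$. Queries use none of the budget, and all other computation is unrestricted. For a fixed $f$, a deterministic oracle algorithm is a policy.

## 3 Modular Cost Setting

Throughout this section, $c(S)=\sum_{x\in S}c(x)$. We state the assumptions, the policies, and our results. All proofs are in the supplementary material that follows the references.

### 3.1 Assumptions on the Utility Function

We make the same three assumptions as [1].

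**Definition 1** (Pointwise Submodularity). *For all $h$, all $S\subseteq S'$ and all $x\notin S'$, we have $f(S\cup\{x\},h)-f(S,h)\ge f(S'\cup\{x\},h)-f(S',h)$.*

**Definition 2** (Pointwise Monotonicity). *For all $h$ and all $S\subseteq S'$, we have $f(S,h)\le f(S',h)$.*

**Definition 3** (Minimal Dependency). *If $h$ and $h'$ agree on $S$, then $f(S,h)=f(S,h')$.*

By minimal dependency, we may write $f(\mathcal D)$ for $f(X_{\mathcal D},h)$, where $h$ is any extension of $\mathcal D$.

### 3.2 Greedy Algorithms and Theoretical Results

#### 3.2.1 Greedy Policies with a Target

For $x\notin X_{\mathcal D}$, the *worst-case gain* and the *density* of $x$ are

$$\delta(x\mid\mathcal D)\triangleq\min_{y\in\mathcal Y}f(\mathcal D\cup\{(x,y)\})-f(\mathcal D),\qquad d(x\mid\mathcal D)\triangleq\frac{\delta(x\mid\mathcal D)}{\Delta c(x\mid X_{\mathcal D})},$$

where $\Delta c(x\mid S)\triangleq c(S\cup\{x\})-c(S)$. We call $x$ *affordable at* $\mathcal D$ if $x\notin X_{\mathcal D}$ and $c(X_{\mathcal D}\cup\{x\})\le K$. The utility that can be secured with at most one more item is

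$$A(\mathcal D)\triangleq f(\mathcal D)+\max\{\delta(x\mid\mathcal D):x\text{ is affordable at }\mathcal D\},$$

where an empty maximum is $0$. Figure 1 defines a policy $\sigma_\tau$ for each target $\tau\in[0,\infty]$. Ties are broken by a fixed order, and each run makes $O(n^2|\mathcal Y|)$ queries.

```
D ← ∅
while some item is affordable at D do
    if A(D) ≥ τ then
        select an affordable x with the largest δ(x | D), and stop
    select an affordable x with the largest d(x | D)
    observe its state y;  D ← D ∪ {(x, y)}
```

Figure 1: The greedy policy $\sigma_\tau$ with target $\tau$.

The policy $\sigma_\infty$ is the cost-average greedy policy $\pi_1$ of [1], which has no constant guarantee on its own. Our first result shows that every efficient deterministic policy shares this defect.

**Theorem 1.** *For every $\alpha>0$ there is $\kappa>0$ such that the following holds for infinitely many $n$. For every deterministic oracle algorithm $\pi$ that makes fewer than $e^{\kappa n}$ queries, there is an instance with $n$ items, a modular cost, and a utility satisfying the assumptions in Section 3.1, on which $f_{\rm worst}(\pi)<\alpha\,\mathrm{OPT}$.*

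An efficient deterministic guarantee must therefore use extra information, take the best of several policies, or weaken the benchmark. We give a result of each kind.

#### 3.2.2 A Near-optimal Policy

Let $M\triangleq A(\emptyset)$ be the largest worst-case utility of a single affordable item. For $0<\varepsilon<1/2$, let

$$\mathcal T_\varepsilon\triangleq\{\infty\}\cup\{M(1+2\varepsilon)^j: j=0,1,\dots,\lfloor\log_{1+2\varepsilon}4\rfloor\}.$$

This set has $O(1/\varepsilon)$ elements, independently of $n$. The following is our main result.

**Theorem 2.** *Let $c$ be modular and let $f$ satisfy the assumptions in Section 3.1.*

*(a) For every $\tau\le\frac12\mathrm{OPT}$, we have $f_{\rm worst}(\sigma_\tau)\ge\tau$.*

*(b) We have $\max_{\tau\in\mathcal T_\varepsilon}f_{\rm worst}(\sigma_\tau)\ge(\frac12-\varepsilon)\,\mathrm{OPT}$.*

Part (a) is useful even when the optimum is unknown. For any required utility $\tau$, a run of $\sigma_\tau$ either delivers $\tau$ or proves that no policy can guarantee $2\tau$.

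The analyses in [1, 2] fix one greedy prefix at a time and answer all selections of the optimal policy relative to that prefix. Different prefixes lead to different paths of the optimal policy tree. So there is no fixed "most expensive optimal item", which is what non-adaptive arguments such as [5] rely on.

We instead construct a single path while moving along the greedy run. When the optimal policy has spent $p$, its latest item receives the state that is worst relative to the longest greedy prefix of cost at most $p$. Once it asks for an item that is too expensive for this rule, we return to the last prefix that leaves room for that item and stay there. All later items on the path turn out to fit at that prefix too.

#### 3.2.3 Optimality of the Factor

Neither more policies nor more queries can improve the constant in Theorem 2, unless their number is exponential.

**Theorem 3.** *For every $\varepsilon>0$ there is $\kappa>0$ such that the following holds for infinitely many $n$. Consider any $N$ deterministic oracle algorithms, each making at most $Q$ queries, where $N(Q+1)<e^{\kappa n}$. There is an instance with $n$ items, a modular cost, and a utility satisfying the assumptions in Section 3.1, on which all $N$ algorithms have worst-case utility at most $(\frac12+\varepsilon)\,\mathrm{OPT}$.*

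*Moreover, any randomized oracle algorithm with at most $Q$ queries has expected utility at most $(\frac12+\varepsilon+(Q+1)e^{-\kappa n})\,\mathrm{OPT}$ on some such instance and some fixed realization. Both statements hold even if the algorithms are given $\mathrm{OPT}$.*

The theorem also covers lists of policies that are computed from queries, such as the list in Theorem 2(b). The $j$-th algorithm simply recomputes the list and runs its $j$-th member.

#### 3.2.4 A Single Policy

We now compare with the optimum for a smaller budget $B<K$. Let $q\triangleq1-e^{1-K/B}$. The policy $\hat\pi_B$ in Figure 2 uses the spare budget $K-B$ to choose its own target.

> 1. Run $\pi_1$ until it is about to select an item $x$ that would take the total cost above $K-B$. If $\pi_1$ terminates before this happens, stop.
> 2. With $\mathcal D$ the current observations, let $\hat v=f(\mathcal D)+d(x\mid\mathcal D)\,(K-B-c(X_{\mathcal D}))$.
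> 3. Continue from $\mathcal D$ with the loop of Figure 1, using the target $\tau=\hat v/\sqrt q$.

Figure 2: The policy $\hat\pi_B$.

**Theorem 4.** *In the setting of Theorem 2, for every $0<B<K$,*

$$f_{\rm worst}(\hat\pi_B)\ge\sqrt q\;\mathrm{OPT}(B)\qquad\text{and}\qquad f_{\rm worst}(\pi_1)\ge q\;\mathrm{OPT}(B).$$

For $B=K/2$, the first factor is $\sqrt{1-1/e}>0.795$, compared with $\frac12(1-1/e)$ in [1, Theorem 3]. The second bound is a simple consequence of the standard greedy inequality. We record it because [1] asks whether $\pi_1$ has any constant guarantee relative to $\mathrm{OPT}(K/2)$.

## 4 Non-Modular Cost Setting

**Assumptions on the Cost and the Utility:** As in [1, Section 4], we now assume that $c$ is strictly monotone and satisfies the triangle inequality $c(S\cup S')\le c(S)+c(S')$. We keep Definitions 2 and 3, and replace Definition 1 by the following property. The two are equivalent when $c$ is modular.

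**Definition 4** (Pointwise Cost-sensitive Submodularity). *For all $h$, all $S\subseteq S'$ and all $x\notin S'$,*

$$\frac{f(S\cup\{x\},h)-f(S,h)}{\Delta c(x\mid S)}\ge\frac{f(S'\cup\{x\},h)-f(S',h)}{\Delta c(x\mid S')}.$$

**Theoretical Results:** The policies of Figure 1 apply without change, and they improve the factor $\frac12(1-1/e)$ of [1, Theorem F.1].

**Theorem 5.** *Let $\gamma=(3-\sqrt5)/2$. Under the assumptions of this section, $f_{\rm worst}(\sigma_\tau)\ge\tau$ for every $\tau\le\gamma\,\mathrm{OPT}$, and $\max_{\tau\in\mathcal T_\varepsilon}f_{\rm worst}(\sigma_\tau)\ge(\gamma-\varepsilon)\,\mathrm{OPT}$.*

## 5 Applications

Both utilities below satisfy the assumptions in Section 3.1 [1, Section 5.1], so Theorems 2 and 4 apply to them with modular costs. Our negative results concern the general class of utilities and do not rule out better factors for these two.

**Budgeted Adaptive Coverage:** A sensor at location $x$ in state $y$ covers a region $R_{x,y}$, and $f(\mathcal D)=|\bigcup_{(x,y)\in\mathcal D}R_{x,y}|$. If some placement policy covers area $2\tau$ under every pattern of failures, then $\sigma_\tau$ always covers area at least $\tau$ with the same budget.

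**Budgeted Pool-based Active Learning:** Let $P(\mathcal D)$ be the prior mass of the labelings consistent with $\mathcal D$. The version space reduction utility is $f(\mathcal D)=1-P(\mathcal D)$. When $P(\mathcal D)>0$, let $p_{\mathcal D}[y;x]$ be the posterior probability that $x$ has label $y$. The test in Figure 1 then asks whether some affordable $x$ satisfies $P(\mathcal D)\max_y p_{\mathcal D}[y;x]\le1-\tau$. If so, the policy makes one last query by the least confidence criterion.

## 6 Related Work

The closest works are [1] and [2], which both prove the factor $\frac12(1-1/e)$. Cuong et al. [3] treated uniform costs, and Guillory and Bilmes [6] treated a worst-case covering problem. Golovin and Krause [7] developed the average-case theory. The result of Yuan and Tang [2] holds for the worst-case submodular utilities of Tang [8], which allow the possible realizations to form a proper subset of $\mathcal Y^{\mathcal X}$. Our positive results use $\mathcal H=\mathcal Y^{\mathcal X}$, as in [1], and we do not claim them for that larger class.

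In the non-adaptive problem, partial enumeration gives $1-1/e$ [4, 9]. The better of the greedy solution and the best single item has exact ratio about $0.42944$ [10]. The idea of completing a greedy prefix with its best additional item comes from the Greedy+Max algorithm of Avdiukhin, Yaroslavtsev and Zhou [5], who proved the factor $1/2$ for it. Greedy+Max chooses the prefix in hindsight and compares with one fixed optimal set. Our policy $\sigma_\tau$ is a version that never undoes a selection, and our contribution is its analysis against an optimal policy tree.

The exchange argument in Lemma B.3 follows the one used for $k$-submodular functions by Ward and Živný [11]. Wang [12] extended that argument to budgets by matching the cost spent by the greedy algorithm with the cost removed from a fixed optimal solution. In those problems the algorithm chooses the states, whereas here an adversary does. Our negative results hide a set of low value inside a truncated modular function, a technique of Svitkina and Fleischer [13] and Goemans et al. [14].

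## 7 Conclusion

For modular costs, $1/2$ is the optimal factor for the best of a collection of efficient policies, and also for one efficient policy that knows the optimal value. Greedy selection with a stopping rule achieves it, up to $\varepsilon$ in the first case. For non-modular costs, the corresponding factor lies between $(3-\sqrt5)/2$ and $1/2$. Its exact value remains open, as does the best factor relative to the optimum for half of the budget.

---

# Supplementary Material

## A Proof of Theorem 1

### A.1 Utilities with a Hidden Set

This construction is also used for Theorem 3. Give each item–state pair a non-negative weight, and let $w(\cdot)$ denote total weight. For a set $F$ of pairs and a cap $R>0$, define

$$f_0(\mathcal D)=\min\{K,w(\mathcal D)\},\qquad f_F(\mathcal D)=\min\big\{K,\;w(\mathcal D\setminus F)+\min\{R,w(\mathcal D\cap F)\}\big\}.$$

Sums and truncations preserve monotone submodularity, so both functions satisfy the assumptions in Section 3.1. Directly from the definitions,

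$$f_F(\mathcal D)\ne f_0(\mathcal D)\quad\Longrightarrow\quad w(\mathcal D\cap F)>R\ \text{ and }\ w(\mathcal D\setminus F)<K-R.\tag{A.1}$$

We use Hoeffding's inequality [15]: a sum of at most $n$ independent variables with values in $[0,W]$ exceeds its mean by at least $t>0$ with probability at most $\exp(-2t^2/(nW^2))$.

**Lemma A.1.** *Let $a\ge4$ and $k>0$. Consider at most $n$ guesses with fixed weights in $[0,W]$, each correct independently with probability $1/a$. Let $C$ and $I$ be the total weights of the correct and the incorrect guesses. Then*

$$\Pr[C>2k\text{ and }I<ak]\le\exp\big(-k^2/(2nW^2)\big).$$

*Proof.* The total $C+I$ is fixed, and $\mathbb E[C]=(C+I)/a$. On the given event,

$$C-\mathbb E[C]=(1-1/a)C-I/a>\tfrac32k-k=k/2.$$

Apply Hoeffding's inequality. $\square$

### A.2 The Instances

Fix an integer $a\ge4$ with $2/\sqrt a<\alpha$. For a positive integer $k$, let $K=ak$, $R=2k$, and $\mathcal Y=\{1,\dots,a\}$. There are $K$ small items of cost $1$ and one large item of cost $K$, so $n=ak+1\le 2ak$. In every state, a small item has weight $1$ and the large item has weight $k\sqrt a$.

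Run the algorithm with the oracle $f_0$ until its first selection. If it selects the large item, or stops without selecting anything, its utility on $f_0$ is at most $k\sqrt a$. The small items give $\mathrm{OPT}=ak$, so the ratio is at most $1/\sqrt a<\alpha$.

Otherwise, its first selection is small. Draw an independent uniform state $z(x)$ for each small item, and let $F=\{(x,z(x)):x\text{ small}\}$. The queries made so far do not depend on $z$. By (A.1) and Lemma A.1, each of them distinguishes $f_F$ from $f_0$ with probability at most $e^{-k^2/(2n)}\le e^{-\kappa n}$, where $\kappa=1/(8a^2)$. Hence there is a choice of $z$ for which none does.

On this $f_F$, the algorithm also starts with a small item, and it can then never afford the large one. Under a realization that extends $z$, its utility is at most $2k$. The large item gives $\mathrm{OPT}\ge k\sqrt a$, so the ratio is at most $2/\sqrt a<\alpha$. $\square$

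## B Proof of Theorem 2

### B.1 The Run of the Cost-average Greedy Policy

This subsection uses only the assumptions of Section 4, which include the modular case. Its two lemmas are standard (compare [1, Section F.1] and [2, Section 5]), and we prove them in the form we need.

**Lemma B.1.** *(a) If $\mathcal D\subseteq\mathcal D'$ and $x\notin X_{\mathcal D'}$, then $0\le d(x\mid\mathcal D')\le d(x\mid\mathcal D)$.*

*(b) If $B>0$ and $f(\mathcal D)<\mathrm{OPT}(B)$, there is an item $o\notin X_{\mathcal D}$ with $c(o)\le B$ and $d(o\mid\mathcal D)\ge(\mathrm{OPT}(B)-f(\mathcal D))/B$.*

*Proof.* (a) Non-negativity follows from monotonicity. Let $y$ attain $\delta(x\mid\mathcal D)$, and apply Definition 4 to a realization extending $\mathcal D'\cup\{(x,y)\}$.

(b) Run an optimal policy for budget $B$. Answer each item of $X_{\mathcal D}$ with its state in $\mathcal D$, and each other item $x$ with a state attaining $\delta(x\mid\mathcal D)$. The resulting partial realization $\mathcal O$ has $f(\mathcal O)\ge\mathrm{OPT}(B)>f(\mathcal D)$, so $X_{\mathcal O}\setminus X_{\mathcal D}$ is non-empty. Let $o$ maximize $d(\cdot\mid\mathcal D)$ on this set. Then $c(o)\le c(X_{\mathcal O})\le B$.

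Add the pairs of $\mathcal O\setminus\mathcal D$ to $\mathcal D$ one at a time. By Definition 4, each gain is at most $d(o\mid\mathcal D)$ times the corresponding cost increment. With monotonicity and the triangle inequality, this gives

$$\mathrm{OPT}(B)-f(\mathcal D)\le f(\mathcal D\cup\mathcal O)-f(\mathcal D)\le d(o\mid\mathcal D)\big(c(X_{\mathcal D}\cup X_{\mathcal O})-c(X_{\mathcal D})\big)\le d(o\mid\mathcal D)\,B.\qquad\square$$

Fix any realization $h$. Let $x_1,\dots,x_m$ be the items that $\pi_1$ selects under $h$, and let $\mathcal D_i$ be its observations after $i$ selections. Write

$$X_i=X_{\mathcal D_i},\qquad t_i=c(X_i),\qquad v_i=f(\mathcal D_i),\qquad A_i=A(\mathcal D_i).$$

No item is affordable at $\mathcal D_m$, so $A_m=v_m$. The policy $\sigma_\tau$ follows this run until the first index with $A_i\ge\tau$. Therefore

$$\max_{0\le i\le m}A_i\ge\tau\quad\Longrightarrow\quad f(x_h^{\sigma_\tau},h)\ge\tau.\tag{B.1}$$

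Let $\lambda_i=d(x_{i+1}\mid\mathcal D_i)$ for $i<m$, and let $\lambda_m=0$. An item affordable at $\mathcal D_{i+1}$ is affordable at $\mathcal D_i$, so Lemma B.1(a) gives $\lambda_0\ge\dots\ge\lambda_m$. The actual gain of an item is at least its worst-case gain, so $v_{i+1}\ge v_i+\lambda_i(t_{i+1}-t_i)$.

For $u\ge0$, define

$$\iota(u)=\max\{i:t_i\le u\},\qquad\lambda(u)=\lambda_{\iota(u)},\qquad V(u)=v_{\iota(u)}+\lambda(u)\,(u-t_{\iota(u)}).$$

The function $\lambda(\cdot)$ is non-negative and non-increasing, and

$$V(u)+\int_u^\infty\lambda(t)\,dt=v_{\iota(u)}+\sum_{i=\iota(u)}^{m-1}\lambda_i(t_{i+1}-t_i)\le v_m.\tag{B.2}$$

We also use the following consequence of $1-t\le e^{-t}$, where $t_+=\max\{t,0\}$. If $\eta\ge0$, $\mu\ge(T-v)_+/B$, and $v'\ge v+\mu\eta$, then

$$(T-v')_+\le e^{-\eta/B}\,(T-v)_+.\tag{B.3}$$

**Lemma B.2.** *(a) For $0<B\le K$, we have $V(K-B)\ge(1-e^{1-K/B})\,\mathrm{OPT}(B)$.*

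*(b) We have $v_m\ge(1-1/e)\,\mathrm{OPT}-M$.*

*Proof.* (a) Let $j=\iota(K-B)$. For $i\le j$, the triangle inequality shows that every item outside $X_i$ of cost at most $B$ is affordable at $\mathcal D_i$. So Lemma B.1(b) gives $\lambda_i\ge(\mathrm{OPT}(B)-v_i)_+/B$. Apply (B.3) with $T=\mathrm{OPT}(B)$ to the first $j$ steps, and then to the step from $v_j$ to $V(K-B)$. The lengths $\eta$ of these steps sum to $K-B$.

(b) We may assume $v_m<\mathrm{OPT}$. For each $i\le m$, fix an item given by Lemma B.1(b) for $\mathcal D_i$ and $B=K$. Let $r$ be the first index at which this item is not affordable, and call the item $o$. Such an index exists because nothing is affordable at $\mathcal D_m$. By the greedy rule and (B.3),

$$\lambda_i\ge\frac{\mathrm{OPT}-v_i}{K}\quad(i<r),\qquad\qquad\mathrm{OPT}-v_i\le e^{-t_i/K}\,\mathrm{OPT}\quad(i\le r).\tag{B.4}$$

Let $\eta=\Delta c(o\mid X_r)$, so that $K-t_r<\eta\le c(o)$. One more application of (B.3), with $\mu=d(o\mid\mathcal D_r)$, gives $v_r+\delta(o\mid\mathcal D_r)\ge(1-1/e)\,\mathrm{OPT}$. Since $o$ is affordable at $\emptyset$,

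$$\delta(o\mid\mathcal D_r)=\eta\,d(o\mid\mathcal D_r)\le c(o)\,d(o\mid\emptyset)\le M.$$

The claim follows from $v_m\ge v_r$. $\square$

### B.2 An Adversary That Follows the Greedy Run

The next lemma is the main step. We keep the realization $h$ and the notation above.

**Lemma B.3.** *Let $c$ be modular, let $0<B\le K$, and let $s=K-B$. There is an index $J$ with $\iota(s)\le J\le m$ such that*

$$\mathrm{OPT}(B)\le A_J+v_m-V(s).$$

*Proof.* In this proof we set $\delta(x\mid\mathcal D)=0$ for $x\in X_{\mathcal D}$. By (B.2) we may assume $\mathrm{OPT}(B)>0$, so an optimal policy for budget $B$ selects at least one item.

**Constructing the path:** We run this optimal policy and choose the states it observes. Let $o_\ell$ be its $\ell$-th item, and put

$$p_0=s,\qquad p_\ell=s+c(o_1)+\dots+c(o_\ell)\le K.$$

The first index $k$ with $p_k+c(o_k)>K$, if there is one, is called *critical*. When $o_\ell$ is selected, define

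$$u_\ell=\begin{cases}p_\ell&\text{if no index }k\le\ell\text{ is critical},\\ K-c(o_k)&\text{if }k\le\ell\text{ is critical},\end{cases}\qquad\qquad i_\ell=\iota(u_\ell).$$

If $o_\ell\in X_{i_\ell}$, we answer with $y_\ell=h(o_\ell)$. Otherwise we answer with a state $y_\ell$ that attains $\delta(o_\ell\mid\mathcal D_{i_\ell})$. In both cases, adding $(o_\ell,y_\ell)$ to $\mathcal D_{i_\ell}$ increases $f$ by exactly $\delta_\ell\triangleq\delta(o_\ell\mid\mathcal D_{i_\ell})$.

Each answer depends only on $o_1,\dots,o_\ell$ and the fixed greedy run. So this defines a complete path $(o_1,y_1),\dots,(o_L,y_L)$ of the optimal policy, and its utility is at least $\mathrm{OPT}(B)$.

If $k$ is critical, then $p_{k-1}+c(o_k)\le K<p_k+c(o_k)$, which means

$$p_{k-1}\le u_k<p_k.\tag{B.5}$$

Thus $s\le u_1\le\dots\le u_L$ in all cases. We take $J=i_L$. This is the largest $i_\ell$, and $J\ge\iota(s)$.

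Next, $u_\ell+c(o_\ell)\le K$ for every $\ell$. This follows from the definition of $u_\ell$ unless $\ell$ comes after a critical index $k$. In that case (B.5) gives $u_\ell+c(o_\ell)<p_k+c(o_\ell)\le p_\ell\le K$.

Since $t_{i_\ell}\le u_\ell$, the item $o_\ell$ either belongs to $X_{i_\ell}$ or is affordable at $\mathcal D_{i_\ell}$. The greedy rule and the definition of $A$ now give

$$\delta_\ell\le\lambda(u_\ell)\,c(o_\ell)\qquad\text{and}\qquad v_{i_\ell}+\delta_\ell\le A_{i_\ell}.\tag{B.6}$$

**Bounding the utility of the path:** The path may give an item a different state than $h$ does, so we cannot take its union with $\mathcal D_J$. We exchange its pairs for greedy pairs in stages. For $0\le i\le J$, let

$$\mathcal E_i=\mathcal D_i\cup\{(o_\ell,y_\ell):i_\ell\ge i\},\qquad\mathcal E_i'=\mathcal D_i\cup\{(o_\ell,y_\ell):i_\ell>i\}.$$

These are partial realizations. Indeed, if $i_\ell\ge i$ and $o_\ell\in X_i$, then $o_\ell\in X_{i_\ell}$, so $y_\ell=h(o_\ell)$ agrees with $\mathcal D_i$.

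We have $\mathcal D_i\subseteq\mathcal E_i'\subseteq\mathcal E_i$. Submodularity for a realization extending $\mathcal E_i$ therefore gives

$$f(\mathcal E_i)\le f(\mathcal E_i')+\sum_{\ell:\,i_\ell=i}\delta_\ell.$$

For $i<J$ we have $\mathcal E_i'\subseteq\mathcal E_{i+1}$, so $f(\mathcal E_i')\le f(\mathcal E_{i+1})$. Also, $\mathcal E_0$ is the whole path and $\mathcal E_J'=\mathcal D_J$. Chaining these inequalities yields

$$\mathrm{OPT}(B)\le f(\mathcal E_0)\le v_J+\sum_{\ell=1}^L\delta_\ell.\tag{B.7}$$

**Summing the gains:** Suppose no index up to $\ell$ is critical. Since $\lambda(\cdot)$ is non-increasing, (B.6) gives

$$\delta_\ell\le\lambda(p_\ell)(p_\ell-p_{\ell-1})\le\int_{p_{\ell-1}}^{p_\ell}\lambda(t)\,dt.\tag{B.8}$$

If the path has no critical index, then (B.7), (B.8) and (B.2) give $\mathrm{OPT}(B)\le v_J+v_m-V(s)$. The lemma follows because $v_J\le A_J$.

Now let $k$ be critical. Then $i_k=J$, so $v_J+\delta_k\le A_J$ by (B.6). The items after $o_k$ have total cost at most $K-p_k=u_k-p_{k-1}$. By (B.5) and (B.6),

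$$\sum_{\ell>k}\delta_\ell\le\lambda(u_k)(u_k-p_{k-1})\le\int_{p_{k-1}}^{u_k}\lambda(t)\,dt.$$

Using (B.8) for $\ell<k$, we conclude from (B.7) and (B.2) that

$$\mathrm{OPT}(B)\le A_J+\int_s^{u_k}\lambda(t)\,dt\le A_J+v_m-V(s).\qquad\square$$

### B.3 Proof of Parts (a) and (b)

Apply Lemma B.3 with $B=K$. Since $V(0)=0$ and $v_m=A_m$, we get $\mathrm{OPT}\le2\max_iA_i$. This holds for every $h$, so (B.1) proves part (a).

Part (b) is the case $\beta=1/2$ of the next lemma, which holds under the assumptions of Section 4.

**Lemma B.4.** *Let $0<\beta\le1/2$, and suppose $f_{\rm worst}(\sigma_\tau)\ge\tau$ for all $\tau\le\beta\,\mathrm{OPT}$. Then $\max_{\tau\in\mathcal T_\varepsilon}f_{\rm worst}(\sigma_\tau)\ge(\beta-\varepsilon)\,\mathrm{OPT}$.*

*Proof.* If $\mathrm{OPT}\ge8M$, Lemma B.2(b) gives $f_{\rm worst}(\sigma_\infty)\ge(7/8-1/e)\,\mathrm{OPT}\ge\mathrm{OPT}/2$.

If $\beta\,\mathrm{OPT}\le M$, then $A_0=M$ and (B.1) give $f_{\rm worst}(\sigma_M)\ge M\ge\beta\,\mathrm{OPT}$.

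Otherwise $M<\beta\,\mathrm{OPT}<4M$. The largest $\tau\in\mathcal T_\varepsilon$ with $\tau\le\beta\,\mathrm{OPT}$ then satisfies

$$f_{\rm worst}(\sigma_\tau)\ge\tau\ge\frac{\beta\,\mathrm{OPT}}{1+2\varepsilon}\ge(\beta-\varepsilon)\,\mathrm{OPT}.\qquad\square$$

## C Proof of Theorem 3

### C.1 The Instances

Fix an integer $a\ge\max\{8,3/\varepsilon\}$. For a positive integer $k$, let

$$K=2ak,\qquad W=a+5,\qquad R=Wk,\qquad\mathcal Y=\{1,W\}\times\{1,\dots,a\}.$$

There are two kinds of items.

- There are $a^2K+K/2$ *small* items of cost $1$. A small item in state $(\omega,\zeta)$ has weight $\omega$.
- For $p=0,\dots,K/2-1$, there is a *large* item $b_p$ of cost $K-p$. It has weight $K/2-p$ in every state.

Thus $n=(a^2+1)K\le3a^3k$ and $W\le2a$.

Choose a uniformly random set $S^*$ of $K$ small items, which we call *special*. Independently, choose a uniform *key* $z(x,\omega)\in\{1,\dots,a\}$ for each small $x$ and each $\omega\in\{1,W\}$, with all keys independent. Let

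$$F=\{(x,(W,z(x,W))):x\text{ small}\}\ \cup\ \{(x,(1,z(x,1))):x\text{ small},\ x\notin S^*\}.$$

The utility is the function $f_F$ of Section A.1. We test every algorithm on the realization

$$h_F(x)=\begin{cases}(W,z(x,W))&\text{if }x\in S^*,\\(1,z(x,1))&\text{if }x\text{ is small and }x\notin S^*,\\(1,1)&\text{if }x\text{ is large}.\end{cases}$$

Note that $(x,h_F(x))\in F$ for every small $x$.

**Lemma C.1.** *For every choice of $S^*$ and the keys, $\mathrm{OPT}=K$.*

*Proof.* Clearly $\mathrm{OPT}\le K$. Consider the policy that selects special items until either $k$ observed pairs lie in $F$ or all $K$ special items have been selected. A pair of a special item lies in $F$ only if its weight is $W$.

If fewer than $k$ observed pairs lie in $F$, then $K$ items were selected and the cap $R$ is not reached. Each pair has weight at least $1$, so the utility is $K$.

Otherwise, let $p$ be the number of selected items. The pairs in $F$ contribute $R$, and the others contribute at least $p-k$. Their sum is at least $K/2+p$. If $p\ge K/2$, the utility is already $K$. If $p<K/2$, the policy also selects $b_p$, which brings the cost to $K$ and the utility to $K$. $\square$

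In particular, the value of $\mathrm{OPT}$ gives an algorithm no information.

### C.2 The Utility of an Oracle Algorithm

**Lemma C.2.** *Let $\kappa=1/(72a^8)$. For any deterministic oracle algorithm with at most $Q$ queries, the probability that its utility on $(f_F,h_F)$ exceeds $R$ is at most $(Q+1)e^{-\kappa n}$.*

*Proof.* Define the *reference run* by answering queries with $f_0$ and selections with $h_F$. We cut this run off as soon as $K/2$ small items have been selected.

The function $f_0$ is not random. So the history of the reference run reveals only, for each selected small item, whether it is special and one of its two keys. Given that history, the unrevealed keys are independent and uniform. The remaining special items form a uniformly random subset of the unselected small items. We consider two bad events.

**Too many special items:** Let $Z$ be the number of special items selected in the reference run. At least $a^2K$ small items are always unselected. So each selected small item is special with conditional probability at most $1/a^2$. Hence $Z$ is stochastically dominated by a binomial variable with $ak$ trials and mean $k/a$. Hoeffding's inequality gives

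$$\Pr[Z>2k/a]\le e^{-2k/a^3}.$$

If $Z\le2k/a$, then $(W-1)Z\le3k$, because $a\ge8$. In that case the observed small pairs have total weight at most $(a+3)k$ throughout the reference run.

**A distinguishing query:** Condition on the history before a query $\mathcal D$, and suppose the small pairs observed so far have total weight at most $(a+3)k$. Call a small pair $(x,(\omega,\zeta))\in\mathcal D$ a *guess* if $z(x,\omega)$ is unrevealed, and call it *correct* if $\zeta=z(x,\omega)$. Distinct guesses concern distinct items, so they are correct independently with probability $1/a$.

Every pair in $\mathcal D\cap F$ is an observed pair or a correct guess. Every incorrect guess lies outside $F$. If $f_F(\mathcal D)\ne f_0(\mathcal D)$, then (A.1) shows that the correct guesses weigh more than $R-(a+3)k=2k$ and the incorrect guesses weigh less than $K-R<ak$. By Lemma A.1, this has probability at most

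$$e^{-k^2/(2nW^2)}\le e^{-k/(24a^5)}.$$

Both probability bounds are at most $e^{-\kappa n}$. Thus, except with probability at most $(Q+1)e^{-\kappa n}$, we have $(W-1)Z\le3k$ and no query of the reference run distinguishes $f_F$ from $f_0$. The true run then agrees with the reference run up to the cutoff.

If the true run selects no large item, all its pairs lie in $F$, so its utility is at most $R$.

Suppose instead that it selects $b_p$. Every large item costs more than $K/2$, so there is no other large item in the run. There are also at most $p<K/2$ small items, so the cutoff is never reached. The utility is therefore at most

$$(K/2-p)+p+(W-1)Z\le(a+3)k<R.\qquad\square$$

We now prove Theorem 3. By Lemma C.1,

$$R=\Big(\frac12+\frac5{2a}\Big)K\le\Big(\frac12+\varepsilon\Big)\mathrm{OPT}.$$

If $N(Q+1)<e^{\kappa n}$, Lemma C.2 and a union bound give a choice of $F$ for which all $N$ algorithms have utility at most $R$ under $h_F$.

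For a randomized algorithm, apply Lemma C.2 to each value of its random bits. Since $f_F\le K$, its expected utility, averaged over $F$, is at most $R+(Q+1)e^{-\kappa n}K$. The same bound therefore holds for some fixed pair $(f_F,h_F)$. $\square$

## D Proof of Theorem 4

Fix $h$, use the notation of Section B.1, and let $s=K-B$. By (B.2) and Lemma B.2(a),

$$v_m\ge V(s)\ge q\,\mathrm{OPT}(B).$$

This proves the bound for $\pi_1$.

If $\hat\pi_B$ stops in Step 1, then $\iota(s)=m$ and its utility is $v_m=V(s)=A_m$. Lemma B.3 gives $v_m\ge\mathrm{OPT}(B)$.

Otherwise, Step 3 starts at $\mathcal D_{\iota(s)}$, and $\hat v=V(s)$. If $A_i\ge\tau$ for some $i\ge\iota(s)$, the policy obtains utility at least $\tau=\hat v/\sqrt q\ge\sqrt q\,\mathrm{OPT}(B)$. If not, it completes the run of $\pi_1$ and obtains $v_m$. In this last case, Lemma B.3 and $\hat v\le v_m$ give

$$\mathrm{OPT}(B)\le\tau+v_m-\hat v=v_m+\Big(\frac1{\sqrt q}-1\Big)\hat v\le\frac{v_m}{\sqrt q}.$$

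So the utility is at least $\sqrt q\,\mathrm{OPT}(B)$ for every $h$. $\square$

## E Proof of Theorem 5

The case $\mathrm{OPT}=0$ is trivial, so we rescale to $K=\mathrm{OPT}=1$. Let $\varphi=1-\gamma=(\sqrt5-1)/2$, which satisfies $\varphi+\varphi^2=1$. By (B.1) and Lemma B.4, it suffices to prove $\max_iA_i\ge\gamma$ for every realization.

Suppose instead that, for some realization, $A_i<\gamma$ for all $i$. Then $1-v_i>\varphi$ for all $i$. Take the index $r$ and the item $o\notin X_r$ from the proof of Lemma B.2(b). This item is affordable at $\mathcal D_0$ but not at $\mathcal D_r$. Let $j<r$ be the last index at which it is affordable. By Lemma B.1,

$$d(o\mid\mathcal D_j)\ge d(o\mid\mathcal D_r)\ge1-v_r>\varphi.$$

Put $z=1-v_j\in(\varphi,1]$ and $\eta=t_{j+1}-t_j$. From (B.4),

$$t_j\le-\ln z\qquad\text{and}\qquad\varphi<1-v_{j+1}\le z(1-\eta).$$

Since $o$ is not affordable at $\mathcal D_{j+1}$, the triangle inequality and the monotonicity of $c$ give

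$$1<c(X_{j+1}\cup\{o\})\le c(X_j\cup\{o\})+c(x_{j+1})\le t_j+\Delta c(o\mid X_j)+t_{j+1}.$$

Hence $\Delta c(o\mid X_j)>1-\eta-2t_j>\varphi/z+2\ln z$. Because $o$ is affordable at $\mathcal D_j$,

$$1-\varphi>A_j\ge v_j+\varphi\,\Delta c(o\mid X_j)>1-z+\frac{\varphi^2}{z}+2\varphi\ln z.$$

This says that $g(z)>0$, where $g(t)=t-\varphi-\varphi^2/t-2\varphi\ln t$. However, $g(1)=0$ and $g'(t)=(1-\varphi/t)^2\ge0$ for $t>0$, so $g(z)\le0$. This contradiction proves the theorem. $\square$
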